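\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ints}{\mathbb{Z}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Scheduling Network Maintenance Jobs: Tight Running Time Bounds under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a capacitated network, $n$ arcs must each be closed once for maintenance, between a release date and a deadline, and the total flow over time is to be maximized. The continuous time integer program of Boland, Kalinowski and Kaur solves this problem in time $2^{O(n\log n)}$, up to a polynomial factor. We determine how far this can be improved, for integer data and assuming the Exponential Time Hypothesis. In general the order of the exponent is optimal, even if no node can store flow. If there is no storage and the number of distinct processing times is bounded, we give an algorithm with running time $2^{O(n\log\log n)}$, and we show that this order is optimal too, already when all processing times are equal. Unit processing times without storage take time $2^{\Theta(n)}$. A single storage node, with capacities encoded in binary, removes both savings: then even unit processing times admit no running time $2^{o(n\log n)}$.
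\end{abstract}

\section{Introduction}\label{sec:intro}

We study how long it takes to find an optimal maintenance schedule for a flow network. There are $n$ jobs. Each closes one arc for a given processing time, which has to be placed without interruption between a release date and a deadline. Some nodes may be able to store flow. A schedule is judged by the amount of flow that can be sent from the source to the sink during the time horizon.

The version without storage was introduced by Boland, Kalinowski, Waterer and Zheng~\cite{BKWZ}, who proved it strongly NP-hard, and it remains so for unit processing times~\cite{BKKK}. Boland, Kalinowski and Kaur~\cite{BKK} added storage and gave an exact continuous time integer program, CTIP. Its binary variables select an order of the starts and completions of the jobs, and there are $2^{O(n\log n)}$ such orders. They also proved that, without storage, it is enough to consider start times obtained from release dates and deadlines by adding and subtracting processing times. It is natural to ask whether this structure makes it unnecessary to search through the orders.

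For many sequencing problems, dynamic programming over subsets reduces $n!$ to $2^{O(n)}$~\cite{HK}, and under the Exponential Time Hypothesis (ETH) this is often best possible~\cite{JLL}. For network maintenance, Abed et al.~\cite{Abed} proved inapproximability results for a connectivity objective. Their basic reduction from 3-SAT has linear size, so under ETH it excludes time $2^{o(n)}$. We know of no stronger lower bound in terms of $n$. Time $2^{o(n\log n)}$ has been excluded for some other problems, among them channel assignment, by Soca{\l}a~\cite{Socala}, and subgraph isomorphism, by Cygan et al.~\cite{Cygan}; see also~\cite{LMS}. We take from these papers the idea of letting one object represent many Boolean variables. The difficulty in our setting is that a network without storage reacts only to the set of arcs that are closed at the moment, which is one bit per job.

Our contributions are listed below and summarized in Table~\ref{tab:results}. All data are integers, and factors polynomial in the input length are omitted.
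\begin{enumerate}
\item Without storage, instances with at most $k$ distinct processing times can be solved in time $(k\log n)^{O(k^2n)}$, which is $2^{O(n\log\log n)}$ for fixed $k$ (Theorem~\ref{thm:algorithm}). The algorithm visits the candidate times of~\cite{BKK} in a non-chronological order.
\item Under ETH there is no $2^{o(n\log n)}$ algorithm for arbitrary processing times. This holds without storage, with polynomially bounded data, and for acyclic networks whose paths have at most three arcs (Theorem~\ref{thm:general}).
\item Under ETH and the same restrictions there is no $2^{o(n\log\log n)}$ algorithm for equal processing times (Theorem~\ref{thm:equal}). So the factor $\log\log n$ in the first item cannot be avoided.
\item Under ETH there is no $2^{o(n\log n)}$ algorithm for unit processing times and one storage node (Theorem~\ref{thm:storage}). This reduction uses capacities with polynomially many bits.
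\item Under ETH, an exact mixed binary linear model that can be built in polynomial time cannot have $o(n\log n)$ binary variables, while $O(n\log n)$ are enough (Corollary~\ref{cor:binaries}). For a fixed horizon $T\geqslant9$ and no storage, trying all of the at most $T^n$ integer schedules is optimal up to an absolute constant in the exponent (Corollary~\ref{cor:horizon}).
\end{enumerate}

\begin{table}[htb]
\centering
\begin{tabular}{@{}lcc@{}}\toprule
Processing times & No storage & Storage allowed\\ \midrule
all equal to $1$ & $2^{\Theta(n)}$ & $2^{\Theta(n\log n)}$\\
at most $k$ distinct values, for fixed $k\geqslant1$ & $2^{\Theta(n\log\log n)}$ & $2^{\Theta(n\log n)}$\\
arbitrary & $2^{\Theta(n\log n)}$ & $2^{\Theta(n\log n)}$\\ \bottomrule
\end{tabular}
\caption{An entry $2^{\Theta(f)}$ means that time $2^{O(f)}$ suffices and that time $2^{o(f)}$ contradicts ETH. In the second row the $k$ values are part of the input.}\label{tab:results}
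\end{table}

\section{Problem formulation}\label{sec:problem}

We use the model of~\cite{BKK}. An instance $I$ has a network $(V,A,s,t)$, storage nodes $W\subseteq V\setminus\{s,t\}$, capacities $u_a$ for $a\in A$ and $u_v$ for $v\in W$, and a time horizon $T$. Each arc $a$ in a set $A_1\subseteq A$ has one job, with processing time $p_a\geqslant1$, release date $r_a\geqslant0$ and deadline $d_a$, where $r_a+p_a\leqslant d_a\leqslant T$. All numbers are integers written in binary. We put $n=|A_1|$, so jobs that cannot be moved are counted as well. The notation $O^*$ hides a factor polynomial in the encoding length of $I$, and logarithms have base $2$.

A \emph{schedule} $\theta$ consists of real start times $\theta_a\in[r_a,d_a-p_a]$. We write
\[z_a(\tau)=\begin{cases}1&\text{if }\theta_a\leqslant\tau<\theta_a+p_a,\\0&\text{otherwise.}\end{cases}\]
A flow assigns to every arc a piecewise constant rate in $[0,u_a]$, which must be zero while $z_a(\tau)=1$. It is conserved at all times at the nodes outside $W\cup\{s,t\}$. The amount accumulated at $v\in W$ stays in $[0,u_v]$ and is zero at times $0$ and $T$. Let $\val(\theta)$ be the largest possible net amount leaving $s$, and let $\varphi^*=\max_\theta\val(\theta)$. The $2n$ starts and completions are called \emph{events}. By averaging, the rates may be taken constant between consecutive events. If $W=\varnothing$, then $\val(\theta)$ is the integral over time of the maximum flow value in the network of open arcs. For an integer $i$, \emph{slot} $i$ is the interval $[i,i+1)$.

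We need the following result.
\begin{lemma}[{\cite[Lemma 2]{BKK}}]\label{lem:BKK}
If $W=\varnothing$, there is an optimal schedule in which every start time is a release date or deadline of some job plus a sum of fewer than $2n$ terms of the form $\pm p_a$.
\end{lemma}

\subsection{An illustrative example}\label{subsec:example}

Take three pairs of jobs, all with processing time $4$. Number the pairs $0,1,2$ in any order, and start the two jobs of pair $i$ at times $i$ and $i+1$. In slot $i$, pair $i$ is the only pair with exactly one job in progress. The same is true in slot $4+i$. In slot $3$, however, all six jobs are in progress, whichever numbering was chosen. Thus the numbering is shown to the network twice, although in between it cannot be recovered from the sets of started and completed jobs.

In this way $m$ pairs carry about $m\log m$ bits from one period to another, and our lower bounds without storage exploit this. The example also suggests a remedy when there are few distinct processing times: a dynamic program should treat slots $i$ and $4+i$ together.

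\subsection{Enumerating the event orders}

Fix a linear order of the events in which every job starts before it is completed. This determines the closed arcs between consecutive events. The best schedule compatible with the order, ties being allowed, is then found by a linear program in the event times and the amounts of flow per interval. This is what remains of CTIP when its binary variables are fixed. There are at most $(2n)!$ orders, so the following bound is implicit in~\cite{BKK}.

\begin{proposition}\label{prop:orders}
With or without storage, an optimal schedule can be found in time $O^*(2^{O(n\log n)})$.
\end{proposition}

\section{Upper bounds on the running time}\label{sec:upper}

In this section $W=\varnothing$, and the distinct processing times are $p_1,\ldots,p_k$. Let $X$ consist of $0$, $T$ and all points of $[0,T]$ of the form $x+\sum_{i}m_ip_i$, where $x$ is a release date or deadline and the $m_i$ are integers with $|m_i|\leqslant2n$. By Lemma~\ref{lem:BKK}, some optimal schedule has all its events in $X$, and
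\begin{equation}\label{eq:X}
|X|\leqslant2n(4n+1)^k+2.
\end{equation}
If all processing times are $1$, every job of this schedule occupies a single slot. We can then go through $X$ chronologically, record the set of jobs already done, and choose the set to be done in the current slot. This takes time $O^*(3^n)$. For other processing times we change the order in which $X$ is visited.

\subsection{Sweeps}

A \emph{sweep} of a finite set $X$ of real numbers is an ordered partition $(C_1,C_2,\ldots)$ of $X$. It has \emph{width} at most $w$ if, for every $j$, we have $|C_j|\leqslant w$ and the set $C_1\cup\cdots\cup C_j$ is the intersection of $X$ with a union of at most $w$ intervals. It \emph{separates} two points if they lie in different classes.

We want a sweep of small width that separates few starts from their completions. The construction combines iterated Diophantine approximation, as used by Frank and Tardos~\cite{FT}, with the shifting technique of Baker~\cite{Baker} and of Hochbaum and Maass~\cite{HM}.

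\begin{lemma}\label{lem:sweeps}
Let $X$ be a finite nonempty set of rationals, let $p_1,\ldots,p_k$ be rationals, let $Q\geqslant2$ be an integer, and put $B=Q^{k+1}$. There is a list of at most $(B|X|)^k$ sweeps of $X$, each of width at most $(B+1)^k$, with the following property. For every family of at most $n$ pairs in $X\times X$, each of the form $(x,x+p_i)$ and with repetitions allowed, some sweep in the list separates at most $2kn/Q$ of the pairs. The list can be computed in time polynomial in $(B|X|)^k$ and the length of the data.
\end{lemma}

\begin{proof}
Keep $k$ and $B$ fixed. We show by induction on $j$ that, if at most $j$ of the $p_i$ are nonzero, the statement holds with the bounds $(B|X|)^j$, $(B+1)^j$ and $2jn/Q$. If all $p_i$ are zero, take the sweep consisting of the singletons in increasing order.

Otherwise let $P=\max_i|p_i|$. By Dirichlet's theorem on simultaneous approximation, there are integers $1\leqslant q\leqslant Q^k$ and $v_1,\ldots,v_k$ with $|qp_i/P-v_i|\leqslant1/Q$ for all $i$. Put $\lambda=P/q$ and $p_i'=p_i-\lambda v_i$. Then $|p_i'|\leqslant\lambda/Q$. Moreover $p_i'=0$ whenever $p_i\in\{0,P,-P\}$, so at most $j-1$ of the $p_i'$ are nonzero.

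For an offset $\alpha$ define
\[m(x)=\left\lfloor\frac{x+\alpha}{\lambda}\right\rfloor,\qquad
h(x)=\left\lfloor\frac{m(x)}{Qq}\right\rfloor=\left\lfloor\frac{x+\alpha}{QP}\right\rfloor,\qquad
\rho(x)=x+\alpha-\lambda m(x).\]
Call a pair $(x,x+p_i)$ \emph{good} if $h(x+p_i)=h(x)$ and $m(x+p_i)=m(x)+v_i$. A good pair satisfies $\rho(x+p_i)=\rho(x)+p_i'$. If $\alpha$ is uniform in $[0,QP)$, the first condition fails with probability $|p_i|/(QP)\leqslant1/Q$, and the second with probability $|p_i'|/\lambda\leqslant1/Q$. So for some $\alpha$, all but at most $2n/Q$ pairs of a given family are good.

Decreasing $\alpha$ until $x+\alpha\in\lambda\ints$ for some $x\in X$ does not change $m$ on $X$. Adding a multiple of $QP$ to $\alpha$ does not change which pairs are good. Hence a suitable offset can be found in the set
\[\{\lambda l-x\ :\ x\in X,\ l\in\{0,\ldots,Qq-1\}\},\]
which has at most $B|X|$ elements and does not depend on the family.

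For each offset in this set, apply the induction hypothesis to $\rho(X)$ and $p_1',\ldots,p_k'$. Let $(C_1',C_2',\ldots)$ be one of the resulting sweeps, of width at most $w'=(B+1)^{j-1}$. Give $x\in X$ the label $(h(x),c)$, where $\rho(x)\in C_c'$. The sets of points with equal labels, in lexicographic order of the labels, form a sweep of $X$, which we add to the list. The list then has at most $(B|X|)^j$ members.

Each value of $h$ corresponds to $Qq\leqslant B$ values of $m$. Each value of $m$ corresponds to an interval on which $\rho$ is a translation. So a class has at most $Bw'$ points. The points with label at most $(h_0,c_0)$ are those with $h(x)<h_0$, together with those satisfying $h(x)=h_0$ and $\rho(x)\in C_1'\cup\cdots\cup C_{c_0}'$. They are cut out by at most $1+Bw'\leqslant(B+1)^j$ intervals.

Finally, a good pair is separated only if its image under $\rho$ is separated. So some sweep in the list separates at most $2n/Q+2(j-1)n/Q$ pairs. For the running time, note that $q$ can be found by trial, and that each level of the recursion multiplies the common denominator of the data by at most $Q^k$.
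\end{proof}

\subsection{The dynamic program}

A sweep cuts the time axis in many places, and at each of them we must know which events have already happened. These sets of events are nested, and this keeps the number of states small.

\begin{lemma}\label{lem:dp}
Let $W=\varnothing$, let $X=\{t_0,\ldots,t_m\}$ be a set of integers with $0=t_0<\cdots<t_m=T$, and let a sweep of $X$ of width at most $w$ be given. Suppose that some jobs have prescribed feasible positions, with both events in $X$. Consider the schedules that respect these positions and in which each remaining job starts and ends at two points of one class. A best such schedule, if there is any, can be found in time $O^*((4w+1)^{O(n)}|X|^{O(1)})$.
\end{lemma}

\begin{proof}
Describe a schedule by the sets $Y_i$ of events that happen no later than $t_i$. Here $Y_{-1}=\varnothing$ and $Y_m$ is the set of all events. For a set $Y$ of events, let $F(Y)$ be the maximum flow value after deleting the arcs whose start is in $Y$ and whose completion is not. The value of the schedule is $\sum_{i=0}^{m-1}(t_{i+1}-t_i)F(Y_i)$, and we charge the $i$th term to the point $t_i$.

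A sequence $(Y_i)$ with the stated first and last terms describes a schedule of the required kind if and only if the following conditions hold at every point $t_i$.
\begin{itemize}
\item $Y_{i-1}\subseteq Y_i$.
\item Every event prescribed for time $t_i$ belongs to $Y_i\setminus Y_{i-1}$.
\item If the start of a non-prescribed job $a$ belongs to $Y_i\setminus Y_{i-1}$, then $r_a\leqslant t_i\leqslant d_a-p_a$, the time $t_i+p_a$ is a point $t_{i'}$ in the class of $t_i$, and the completion of $a$ belongs to $Y_{i'}\setminus Y_{i'-1}$.
\end{itemize}
The conditions and objective terms at the points of $C_j$ involve only sets with indices in
\[R_j=\{i-1,\,i\ :\ t_i\in C_j\}.\]
Let $D_j$ consist of those $i\in\{0,\ldots,m-1\}$ for which exactly one of $t_i$ and $t_{i+1}$ lies in $C_1\cup\cdots\cup C_j$, and let $D_0=\varnothing$. Then $D_j$ is the set of indices shared by $R_1\cup\cdots\cup R_j$ and $R_{j+1}\cup R_{j+2}\cup\cdots$. We have $|R_j|\leqslant2w$, $|D_j|\leqslant2w$ and $D_j\subseteq D_{j-1}\cup R_j$. We add to the conditions for $C_j$ that the sets with indices in $D_{j-1}\cup R_j$ are nested in the order of their indices. This excludes no schedule.

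For each nested choice of $(Y_i)_{i\in D_j}$, record the largest total charge to the first $j$ classes, over all choices of the sets with indices in $R_1\cup\cdots\cup R_j$ that extend it and satisfy the conditions for these classes. The table for $j$ is obtained from the table for $j-1$ by listing the nested choices on $D_{j-1}\cup R_j$, checking the conditions for $C_j$ and adding its charges. A nested choice of at most $4w$ sets is determined by naming, for each event, the first set that contains it, if any. So there are at most $(4w+1)^{2n}$ choices. The last table has a single entry, which is the required optimal value, and backtracking gives the schedule.
\end{proof}

\begin{theorem}\label{thm:algorithm}
If $W=\varnothing$, $n\geqslant4$ and there are at most $k$ distinct processing times, then an optimal schedule can be found in time $O^*\big((k\log n)^{O(k^2n)}\big)$. For fixed $k$ this is $O^*(2^{O(n\log\log n)})$.
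\end{theorem}

\begin{proof}
Take the set $X$ of~\eqref{eq:X}, so that $|X|=n^{O(k)}$, and apply Lemma~\ref{lem:sweeps} with $Q=2k\lceil\log n\rceil$. For every sweep in the list, and every way of prescribing feasible positions in $X$ for at most $n/\log n$ jobs, run the algorithm of Lemma~\ref{lem:dp}. Return the best schedule found.

Consider an optimal schedule with all events in $X$. One of the sweeps separates the start from the completion for at most $2kn/Q\leqslant n/\log n$ of its jobs. When this sweep is used and these jobs are prescribed correctly, an optimal schedule is found.

There are $(Qn)^{O(k^2)}$ sweeps and at most $(1+n|X|)^{n/\log n}=2^{O(kn)}$ prescriptions. The width is $Q^{O(k^2)}$, so the total time is $O^*(Q^{O(k^2n)})$.
\end{proof}

\section{Encoding constraints and bits}\label{sec:encoding}

The lower bounds pass through an auxiliary problem. A \emph{job system} consists of a horizon $T$, a set $J$ of jobs with integer processing times and with integer release dates and deadlines in $[0,T]$, and a list of inequalities $\sum_{a\in J}c_az_a\geqslant\beta$. The coefficients are integers of either sign, and each inequality is attached to one of the slots $0,\ldots,T-1$. A schedule, with real start times, is \emph{admissible} if every inequality is satisfied by $z(\tau)$ at all times $\tau$ in its slot.

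\subsection{From job systems to networks}

\begin{lemma}\label{lem:network}
Given a job system and a positive integer $p$, one can construct in polynomial time an instance with $W=\varnothing$ and horizon $T+p$, and an integer $K$, such that $\varphi^*\geqslant K$ if and only if the system has an admissible schedule. The instance has two copies of every job in $J$ and $2(T+1)$ further jobs with processing time $p$. Its network is acyclic and has no path with more than three arcs. Its capacities are polynomially bounded in the size of the system and the absolute values of the numbers in it.
\end{lemma}

\begin{proof}
Put $T'=T+p$. We first remove the dependence on the slots. For $i=0,\ldots,T$ add a job $\mu_i$ with release date $i$, deadline $i+p$ and processing time $p$. We have $z_{\mu_i}(\tau)=1$ and $z_{\mu_{i+1}}(\tau)=0$ exactly when $\tau$ is in slot $i$. So an inequality attached to slot $i$ is equivalent to requiring
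\[\sum_{a}c_az_a+M(1-z_{\mu_i})+Mz_{\mu_{i+1}}\geqslant\beta,\qquad\text{where }M=|\beta|+\sum_a|c_a|,\]
throughout $[0,T')$.

Next we remove negative coefficients. Replace every job $a$, including the $\mu_i$, by two copies $a^+$ and $a^-$, and put
\[y_{a^+}=z_{a^+},\qquad y_{a^-}=1-z_{a^-}.\]
Require $y_{a^+}+y_{a^-}\geqslant1$ at all times. This says that the processing interval of $a^-$ is contained in that of $a^+$, so that the two coincide. In the other inequalities, substitute $y_{a^+}$ for $z_a$ if its coefficient is positive, and $1-y_{a^-}$ if it is negative. After discarding trivial inequalities we have an equivalent list
\begin{equation}\label{eq:covering}
\sum_ec_{ej}\,y_e(\tau)\geqslant\beta_j\qquad\text{for all $j$ and all }\tau\in[0,T'),
\end{equation}
where $e$ runs over the copies, $c_{ej}\geqslant0$ and $\beta_j>0$.

Choose an integer $U\geqslant\sum_{e,j}c_{ej}$; for the present lemma equality will do. The network has nodes $s$, $t$, $v_e$ and $w_j$. There are arcs $(s,v_e)$ of capacity $U$, arcs $(v_e,w_j)$ of capacity $c_{ej}$, and arcs $(w_j,t)$ of capacity $\beta_j$. For every copy $a^+$ there is also an arc $(v_{a^+},t)$ of capacity $U$. Job $a^+$ is placed on $(v_{a^+},t)$ and job $a^-$ on $(s,v_{a^-})$.

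For any schedule, the maximum flow value at time $\tau$ is
\begin{equation}\label{eq:rate}
\Phi(\tau)=U\sum_a\big(1-z_{a^+}(\tau)\big)+\sum_j\min\Big\{\beta_j,\ \sum_ec_{ej}\,y_e(\tau)\Big\}.
\end{equation}
To attain this value, send $U$ units along every open path $s,v_{a^+},t$, and supply the nodes $w_j$ from the nodes $v_e$ with $y_e(\tau)=1$. A cut of the same capacity has source side
\begin{equation}\label{eq:cut}
\{s\}\cup\{v_e\ :\ y_e(\tau)=1\}\cup\Big\{w_j\ :\ \sum_ec_{ej}\,y_e(\tau)\geqslant\beta_j\Big\}.
\end{equation}
The integral of the first term in~\eqref{eq:rate} does not depend on the schedule. Hence
\[\int_0^{T'}\Phi(\tau)\,d\tau\ \leqslant\ K:=U\sum_a(T'-p_a)+T'\sum_j\beta_j.\]
As the $y_e$ are right-continuous step functions, equality holds if and only if~\eqref{eq:covering} holds.
\end{proof}

A storage node allows us to impose, in addition, one equation that involves all the slots.

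\begin{lemma}\label{lem:storage}
Let a job system with unit processing times be given, together with integers $C>0$ and $\gamma_{ai}\geqslant0$ for $a\in J$ and $0\leqslant i<T$. One can construct in polynomial time an instance with one storage node and $2|J|+O(T^2)$ jobs, all of unit length, and an integer $K'$, such that $\varphi^*\geqslant K'$ if and only if some admissible schedule satisfies
\begin{equation}\label{eq:global}
\sum_{a\in J}\sum_{i=0}^{T-1}\gamma_{ai}\int_i^{i+1}z_a(\tau)\,d\tau=C.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma=\max\gamma_{ai}$. Start from the network of Lemma~\ref{lem:network} with $p=1$ and $U=\sum_{e,j}c_{ej}+2\Gamma$. Its slots are $0,\ldots,T$. An \emph{$i$-gate} is a path of $T$ arcs with new inner nodes and capacity $2\Gamma|J|+2C$, whose arcs carry unit jobs fixed in the $T$ slots other than $i$. Flow can pass through it only in slot $i$.

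Add a storage node $v^*$ of capacity $2C$ and a $T$-gate from $v^*$ to $t$. For every $i<T$ add nodes $f_i$ and $f_i'$, an $i$-gate from $f_i$ to $v^*$, and an $i$-gate from $f_i'$ to $t$. For $a\in J$ add an arc $(v_{a^+},f_i)$ of capacity $2\gamma_{ai}$ and an arc $(v_{a^+},f_i')$ of capacity $\Gamma-\gamma_{ai}$. Put $K'=K+\Gamma|J|+C$.

Fix any schedule $\theta$ and any flow. Let $G$ be the left-hand side of~\eqref{eq:global}, evaluated for the copies $a^+$. The set~\eqref{eq:cut} contains no storage node, so at each time the flow out of $s$ is at most the flow on the arcs leaving this set. The old arcs contribute at most $\Phi(\tau)$. A new arc leaves the set only if its tail is a node $v_{a^+}$ with $z_{a^+}(\tau)=1$, and arcs into $f_i$ or $f_i'$ carry flow only in slot $i$.

Over the whole horizon, the arcs into the nodes $f_i'$ therefore contribute at most $\Gamma|J|-G$, and those into the nodes $f_i$ at most $2G$. The latter contribution is also at most $2C$, because all this flow is in $v^*$ at time $T$. Consequently
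\[\val(\theta)\leqslant\int_0^{T+1}\Phi(\tau)\,d\tau+\Gamma|J|-G+2\min\{G,C\}\leqslant K'-|G-C|.\]
So $\val(\theta)\geqslant K'$ implies both~\eqref{eq:covering} and $G=C$.

Conversely, suppose that these two conditions hold. Use the flow from Lemma~\ref{lem:network}. In addition, in slot $i<T$ saturate the arcs from $v_{a^+}$ to $f_i$ and $f_i'$ whenever $z_{a^+}(\tau)=1$. The choice of $U$ leaves room for this. The storage node receives exactly $2C$ units and is emptied in slot $T$. The total flow is $K'$.
\end{proof}

\subsection{Registers and delay lines}

We shall represent a word by the choice of a job from a pool. A job can be used only once, so the same word must be representable by many jobs. The next lemma arranges this, using the standard count of points on lines with different directions.

\begin{lemma}\label{lem:code}
Let $b\geqslant1$ and $\ell=2^{2b-1}$. There are a set $\Omega$ of size $2\ell$ and maps $g_0,\ldots,g_{\ell-1}:\Omega\to\{0,1\}^b$, computable in time polynomial in $\ell$, with the following property. For all words $\xi_0,\ldots,\xi_{\ell-1}\in\{0,1\}^b$ there are distinct $\omega_0,\ldots,\omega_{\ell-1}\in\Omega$ with $g_i(\omega_i)=\xi_i$ for all $i$.
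\end{lemma}

\begin{proof}
Let $q=2^b$, identify $\{0,1\}^b$ with the field $\mathbb F_q$, and let $\Omega=\mathbb F_q^2$. Choose $\sigma_0,\ldots,\sigma_{\ell-1}\in\mathbb F_q$ so that every element occurs $q/2$ times, and put $g_i(x,y)=y-\sigma_ix$. Then $g_i^{-1}(\xi_i)$ is a line of slope $\sigma_i$. A set of indices on which $m$ different slopes occur has at most $mq/2$ elements. Its lines cover at least $mq-\binom m2\geqslant mq/2$ points, since $m\leqslant q$. Hall's theorem gives the distinct representatives.
\end{proof}

A \emph{bit} of a job system is a function from its admissible schedules to $\{0,1\}$. It is \emph{readable} in slot $i$ if it equals a specified integer linear form in $z(i)$. A linear inequality between bits that are readable in the same slot is \emph{imposed} by substituting these forms and attaching the result to that slot. Afterwards every admissible schedule satisfies the inequality. Conversely, an admissible schedule with integer start times that satisfies it stays admissible, because $z$ is then constant on slots. Equations and clauses are imposed by writing them as linear inequalities.

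\begin{lemma}\label{lem:gadgets}
Let $b\geqslant1$ and $\ell=2^{2b-1}$. There are job systems of the following two kinds, each with $b$ bits for every $i\in\{0,\ldots,\ell-1\}$.
\begin{enumerate}
\item[(i)] For $p\geqslant1$, a \emph{register} has $2\ell$ jobs with processing time $p$ and deadline $\ell(p+1)+p$. The bits for $i$ are readable in every slot of the \emph{epoch} $E_i=[\,i(p+1),\ i(p+1)+p\,)$.
\item[(ii)] For $r\geqslant0$ and $\delta\geqslant\ell$, a \emph{delay line} has $4\ell$ jobs with processing time $\delta$ and deadline $r+\ell+\delta$. The bits for $i$ are readable in slot $r+i$ and in slot $r+i+\delta$.
\end{enumerate}
In both cases the forms have coefficients in $\{0,\pm1\}$, and every assignment of values to the $\ell b$ bits is attained by an admissible schedule with integer start times.
\end{lemma}

\begin{proof}
(i) Take one job with release date $0$ for each $\omega\in\Omega$. Require $z_\omega\leqslant0$ in the slots that lie between the epochs $E_0,\ldots,E_\ell$. Then every job occupies exactly one epoch. For $i<\ell$, the integer vector $\sum_\omega z_\omega(\tau)g_i(\omega)$ is therefore constant on $E_i$. Require its coordinates to be at most $1$ on $E_i$. They are the bits for $i$. To attain given words, take $\omega_0,\ldots,\omega_{\ell-1}$ from Lemma~\ref{lem:code}, place $\omega_i$ in $E_i$, and place all other jobs in $E_\ell$.

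(ii) Take two jobs $\omega$ and $\omega'$ with release date $r$ for each $\omega\in\Omega$. Every such job $a$ starts in $[r,r+\ell]$. Let $0\leqslant i<\ell$. As $\delta\geqslant\ell$, job $a$ is in progress at time $r+i$ exactly when $\theta_a\leqslant r+i$, and at time $r+i+\delta$ exactly when $\theta_a>r+i$. Thus
\[\sum_\omega\big(z_\omega(r+i)-z_{\omega'}(r+i)\big)g_i(\omega)
=\sum_\omega\big(z_{\omega'}(r+i+\delta)-z_\omega(r+i+\delta)\big)g_i(\omega).\]
In slot $r+i$, require the coordinates of the form on the left to lie between $0$ and $1$. They are the bits for $i$. To attain given words, start $\omega_i$ at time $r+i$, start $\omega_i'$ at time $r+i+1$, and start all other jobs at time $r$. Then only the term for $\omega_i$ remains in the sum.
\end{proof}

\section{Lower bounds on the running time}\label{sec:lower}

ETH~\cite{IP} states that, for some constant $\varepsilon_0>0$, no algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\varepsilon_0\nu})$. By a \emph{formula of size $N$} we mean a formula in conjunctive normal form with at most $N$ variables, at most $N$ clauses, at most three literals per clause and at most three occurrences per variable. The sparsification lemma~\cite{IPZ}, followed by the replacement of each variable with a cycle of implications~\cite{Tovey}, shows that ETH implies the following.
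\begin{equation}\label{eq:eth}
\parbox{.85\textwidth}{There is an $\varepsilon>0$ such that satisfiability of formulas of size $N$ cannot be decided in time $O(2^{\varepsilon N})$.}
\end{equation}
The reductions below run in polynomial time. The bounds hold already for deciding whether $\varphi^*$ reaches a given integer.

\subsection{Arbitrary processing times}

We give a slot to each variable and each clause, and connect these slots by delay lines. The slots have to be chosen so that a constant fraction of the bits of the delay lines can be used.

\begin{lemma}\label{lem:wiring}
Let $b\geqslant1$ and $\ell=2^{2b-1}$. For a formula of size $N$ one can construct, in time polynomial in $N$ and $\ell$, a job system with horizon $4\ell$ and $O(N/b+\ell^2)$ jobs that has an admissible schedule if and only if the formula is satisfiable. The numbers in its inequalities are $O(1)$, and all implied constants are absolute.
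\end{lemma}

\begin{proof}
Distribute the clauses evenly over \emph{columns} $0,\ldots,\ell-1$. Each column then contains at most $R=3\lceil N/\ell\rceil$ occurrences of variables. We assign the variables one by one to \emph{rows} $0,\ldots,\ell-1$. An occurrence belongs to \emph{cell} $(i,j)$ if its variable is in row $i$ and its clause is in column $j$. Call a cell full if it already has more than $3R/\ell$ occurrences. A column has fewer than $\ell/3$ full cells, and the next variable occurs in at most three columns. So we can put it in a row that has no full cell in these columns. In the end every cell has at most $H=3R/\ell+3=O(N/\ell^2+1)$ occurrences.

For every $\delta\in\{\ell+1,\ldots,3\ell-1\}$ take $\lceil H/b\rceil$ delay lines with $r=0$. Those with $\delta=2\ell+j-i$ provide at least $H$ bits that are readable in slots $i$ and $2\ell+j$. Give one of these bits to each occurrence in cell $(i,j)$. Since $i$ and $\delta$ determine the cell, no bit is used twice.

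For each variable in row $i$, impose in slot $i$ that the bits of its occurrences are equal. For each clause in column $j$, impose in slot $2\ell+j$ that it is satisfied when the bits of its occurrences are taken as the values of the variables. An admissible schedule then gives a satisfying assignment, and the converse follows from Lemma~\ref{lem:gadgets}. The number of jobs is at most $8\ell^2\lceil H/b\rceil=O(N/b+\ell^2)$.
\end{proof}

\begin{theorem}\label{thm:general}
Under ETH, $\varphi^*$ cannot be computed in time $O^*(2^{o(n\log n)})$. This holds even if $W=\varnothing$, the network is acyclic with no path of more than three arcs, and its size and all numbers are bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
Choose $b$ so that $\ell=\Theta(N^{1/3})$. Then $b=\Theta(\log N)$. Apply Lemma~\ref{lem:wiring}, and then Lemma~\ref{lem:network} with $p=1$. The instance has $n=O(N/\log N)$ jobs. Its size and numbers are polynomial in $N$, and hence in $n$ because $n\geqslant\ell$. As $n\log n=O(N)$, an algorithm with the stated running time contradicts~\eqref{eq:eth}.
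\end{proof}

\subsection{Equal processing times}

If all processing times are $1$, time $O^*(2^{o(n)})$ is easily excluded. Take one job with release date $0$ and deadline $2$ for each variable, attach the clauses to slot $0$, and apply Lemma~\ref{lem:network} with $p=1$.

A larger common processing time $p$ can be used in two ways. Think of the slots as written in $L$ rows of length $p$. A register makes a bit readable along a row, and needs $O(1/\log L)$ jobs per bit. A chain of delay lines makes a bit readable down a column, and needs $O(L/\log p)$ jobs per bit. Every row meets every column, so this suffices to connect variables to clauses. For $L$ about $\sqrt{\log p}$, both costs are $O(1/\log\log p)$.

\begin{theorem}\label{thm:equal}
Under ETH, $\varphi^*$ cannot be computed in time $O^*(2^{o(n\log\log n)})$, even if all processing times are equal and the restrictions of Theorem~\ref{thm:general} hold.
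\end{theorem}

\begin{proof}
Given a formula of size $N$, choose $b$ and $b'$ so that
\[\ell=2^{2b-1}=\Theta(N^{1/3}),\qquad L=2^{2b'-1}=\Theta\big(\sqrt{\log N}\big).\]
Then $b=\Theta(\log N)$ and $b'=\Theta(\log\log N)$. Put $p=\ell+L$ and $T=L(p+1)+p$.

Take $\lceil N/(Lb')\rceil$ registers with processing time $p$, built with $b'$ and $L$ in place of $b$ and $\ell$. Give one of their bits to each variable $x$. It is readable throughout an epoch $E_{e(x)}$ with $0\leqslant e(x)<L$. The registers have $O(N/b'+L)$ jobs in total.

Distribute the clauses evenly over columns $0,\ldots,\ell-1$, so that each column has at most $R=3\lceil N/\ell\rceil$ occurrences. Define slots
\[\pi(e,i)=L+ep+i\qquad(0\leqslant e\leqslant L,\ 0\leqslant i<\ell).\]
For $e<L$ we have $\pi(e,i)-e(p+1)=L+i-e\in\{1,\ldots,p-1\}$. So slot $\pi(e,i)$ lies in the epoch $E_e$.

For every $e\in\{0,\ldots,L-1\}$ take $\lceil R/b\rceil$ delay lines with parameters $b$, $\ell$, $r=L+ep$ and $\delta=p$. Their deadlines are at most $(L+1)p\leqslant T$. From these lines, give to each occurrence $o$ in column $i$ its own bit $\xi_{o,e}$, readable in slots $\pi(e,i)$ and $\pi(e+1,i)$. The delay lines have $4\ell L\lceil R/b\rceil=O(LN/b+L\ell)$ jobs in total.

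For each occurrence $o$ of a variable $x$ in column $i$, impose
\begin{itemize}
\item in slot $\pi(e,i)$, for $1\leqslant e<L$, that $\xi_{o,e-1}=\xi_{o,e}$, and
\item in slot $\pi(e(x),i)$, that $\xi_{o,e(x)}$ equals the bit of $x$.
\end{itemize}
For each clause in column $i$, impose in slot $\pi(0,i)$ that it is satisfied by the bits $\xi_{o,0}$ of its occurrences.

In an admissible schedule, all bits $\xi_{o,e}$ of an occurrence of $x$ equal the bit of $x$, so the bits of the variables satisfy the formula. Conversely, by Lemma~\ref{lem:gadgets}, a satisfying assignment can be written into all registers and delay lines with integer start times, and the resulting schedule is admissible.

Now apply Lemma~\ref{lem:network} with the same $p$. All jobs of the instance have processing time $p$, and their number is
\[n=O\Big(\frac N{b'}+\frac{LN}b+L\ell\Big)=O\Big(\frac N{\log\log N}\Big).\]
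The size and the numbers are polynomial in $N$, and hence in $n\geqslant\ell$. Since $n\log\log n=O(N)$, the theorem follows from~\eqref{eq:eth}.
\end{proof}

\subsection{One storage node}

With storage no delay lines are needed, because the stored amount can carry all the bits at once. Soca{\l}a~\cite{Socala} uses a single large number for a similar purpose.

\begin{theorem}\label{thm:storage}
Under ETH, and with capacities encoded in binary, $\varphi^*$ cannot be computed in time $O^*(2^{o(n\log n)})$, even if $|W|=1$ and all processing times are $1$.
\end{theorem}

\begin{proof}
The standard reduction to subset sum~\cite[Section 34.5]{CLRS} turns a formula of size $N$ into $O(N)$ positive integers $s_j$ and a target $C>0$, all with $O(N)$ bits. The formula is satisfiable if and only if $\sum_js_j\xi_j=C$ for some $\xi_j\in\{0,1\}$.

Choose $\ell=2^{2b-1}=\Theta(N^{1/3})$. Take enough registers with $p=1$ to provide a bit $\xi_j$ for every $j$. This job system has horizon $T=2\ell+1$ and $O(N/b+\ell)$ jobs. In an admissible schedule every job occupies exactly one slot. So each $\xi_j$ is a fixed sum of integrals $\int_i^{i+1}z_a(\tau)\,d\tau$, and the equation $\sum_js_j\xi_j=C$ has the form~\eqref{eq:global}. By Lemma~\ref{lem:gadgets}, some admissible schedule satisfies it if and only if the formula is satisfiable.

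Lemma~\ref{lem:storage} gives an instance with $n=O(N/b+\ell^2)=O(N/\log N)$ unit jobs and encoding length polynomial in $N$. The theorem follows from~\eqref{eq:eth}.
\end{proof}

\section{Consequences for integer programming models}\label{sec:models}

The model CTIP has $\Theta(n^2)$ binary variables. By an \emph{exact model} we mean a linear program with continuous and binary variables that can be constructed from the instance in polynomial time and has optimal value $\varphi^*$.

\begin{corollary}\label{cor:binaries}
There is an exact model with $O(n\log n)$ binary variables. Under ETH there is none with $o(n\log n)$ binary variables, even for instances without storage, or for instances with unit processing times and one storage node.
\end{corollary}

\begin{proof}
The binary variables of CTIP are determined by the first and last of the $2n+1$ intervals in which each job is processed. Encode these indices by $O(n\log n)$ binary variables, and compute the original variables from them by a Boolean circuit of polynomial size. The gates can be represented by continuous variables: a negation by $y=1-x$, and a conjunction by $\max\{0,x+x'-1\}\leqslant y\leqslant\min\{x,x'\}$.

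On the other hand, a model with $m$ binary variables can be solved through $2^m$ linear programs. So the second statement follows from Theorems~\ref{thm:general} and~\ref{thm:storage}.
\end{proof}

Without storage, the time indexed model TDIP(TI)$^{\mathrm B}$ of~\cite{BKK} also has optimal value $\varphi^*$. It selects one of at most $T^n$ integer schedules, which for short horizons is far fewer than the number of event orders.

\begin{corollary}\label{cor:horizon}
Under ETH there is a constant $c>0$ such that, for every fixed $T\geqslant9$, instances with horizon $T$ and $W=\varnothing$ cannot be solved in time $O^*(T^{cn})$.
\end{corollary}

\begin{proof}
Let $b\geqslant1$ be maximal such that $\ell=2^{2b-1}$ satisfies $4\ell+1\leqslant T$. Then $\log T\leqslant2b+3\leqslant5b$. Take the system of Lemma~\ref{lem:wiring}, extend its horizon to $T-1$, and apply Lemma~\ref{lem:network} with $p=1$. The instance has horizon $T$ and $n\leqslant c_0N/b+O(T^2)$ jobs, where $c_0$ is an absolute constant. For fixed $T$ we get $T^{cn}=O(2^{5cc_0N})$. So any $c<\varepsilon/(5c_0)$ will do, with $\varepsilon$ as in~\eqref{eq:eth}.
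\end{proof}

\section{Conclusions and future work}

Under ETH, the search through event orders in CTIP has an exponent of optimal order. Without storage and with a bounded number of distinct processing times, the optimal order drops from $n\log n$ to $n\log\log n$. Two questions remain. First, Theorem~\ref{thm:algorithm} improves on Proposition~\ref{prop:orders} only when $k$ grows slowly, and we do not know the correct dependence on $k$. Second, our reductions use large capacities on the arcs with jobs. It would be interesting to know whether Theorems~\ref{thm:general} and~\ref{thm:equal} hold for unit capacities, and whether Theorem~\ref{thm:storage} holds for polynomially bounded capacities.

\end{document}
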